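\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\simplex}{\Delta_K}
\newcommand{\dn}[1]{\|#1\|_*}
\newcommand{\pn}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Conflict-Avoidant Orthogonal Steps:\\
Signed Polar Factors and the Task Capacity of a Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

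\begin{document}
\maketitle

\begin{abstract}
Multi-objective versions of Muon blend the task gradients and orthogonalize the
result. Already with two tasks, this can harm a task for every choice of
weights, although a common descent direction exists. We determine when an
exactly orthogonal update can decrease all $K$ losses. For an $m\times n$ layer
with $2\le n\le m$ and $m\ge9$, such an update exists at every point that is not
Pareto stationary, for all differentiable losses, if and only if $K\le m-1$. An
optimal one is the polar factor of a blended gradient with at most
$\sqrt{2K}+\frac12$ singular directions reversed. Below the threshold we find,
within a factor of six, the worst-case fraction of the best common first-order
decrease that orthogonality sacrifices. For square layers and $K\le n/2$ it is
$\Theta(\sqrt K/n)$, however large or conflicting the gradients are. For
arbitrary $K$ the loss is $O(\sqrt{\log K})$ times the largest spectral norm of a
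task gradient, and this order is optimal. Finally, for $K\le m-2$, smooth
lower-bounded losses and exact gradients, a single-loop method with entropic
weights takes only orthogonal steps, decreases every loss at every step, and
reaches $\epsilon$-Pareto stationarity with $O(\epsilon^{-2})$ Jacobian
evaluations and $O(\epsilon^{-4})$ auxiliary rotations.
\end{abstract}

\section{Introduction}

The reason to adapt task weights, rather than fix them, is to make progress on
all losses $f_1,\dots,f_K$ at once. In Euclidean geometry one weighting always
suffices: away from Pareto stationarity, a short step against the shortest
convex combination of the gradients decreases every loss
\citep{fliege2000,desideri2012,sener2018}. For a matrix parameter with task
gradients $G_i\in\R^{m\times n}$, the analogous quantity in the spectral norm
$\pn\cdot$ and its dual, the nuclear norm $\dn\cdot$, is
\begin{equation}\label{eq:margin}
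\mu:=\max_{\pn X\le1}\ \min_i\ \ip{G_i}{X}=\min_{w\in\simplex}\dn{G(w)},
\qquad G(w):=\sum_{i=1}^Kw_iG_i ,
\end{equation}
where $\simplex$ is the probability simplex. MOON \citep{moon2026} and Entropic
LMO-MGDA \citep{chayti2026} adapt $w$ toward the minimum on the right. Following
Muon \citep{jordan2024}, they then step against the polar factor of the blend.

\citet{chayti2026} prove stationarity rates for this scheme, and they identify
what it lacks: even an exact minimizer $w$ does not certify that the step helps
every task. A variant of their counterexample shows that better weights cannot
fix this. For the $n\times n$ gradients
\begin{equation}\label{eq:example}
G_1=\diag\Big(4,\ -\tfrac{1}{n-1}I_{n-1}\Big),\qquad
G_2=\diag\Big(-4,\ \tfrac{3}{n-1}I_{n-1}\Big)
\end{equation}
we have $\mu=1$, but each polar factor $O$ of each blend has
$\min_i\ip{G_i}{O}\le-1$. The maximizer in \eqref{eq:margin} is
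$\diag(\frac12,I_{n-1})$, which is not orthogonal. This raises a basic question:
\emph{is an orthogonal update compatible with conflict avoidance at all, and for
how many tasks?}

In \eqref{eq:example}, a rotation by $60^\circ$ in the first two coordinates
gives both tasks at least $1-\frac{3}{2(n-1)}$. We show that a repair of this
kind exists for all gradients, until the number of tasks reaches the width of
the layer. The following summary assumes $2\le n\le m$ and $m\ge9$.

\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
\item \textbf{The exact task capacity.} Every instance with $\mu>0$ has an
orthogonal common descent step if and only if $K\le m-1$
(Theorem~\ref{thm:capacity}). For polar factors of blends the corresponding
threshold is $m-n+1$, which is a single task for a square layer.
\item \textbf{The form and the price of the best step.} An optimal orthogonal
step is obtained from a polar factor of a blend by reversing at most
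$\sqrt{2K}+\frac12$ singular directions (Theorem~\ref{thm:main}). For square
layers and $K\le n/2$ it gives every task at least $(1-4\sqrt K/n)\mu$. No
gradient bound or genericity is assumed. Our bound on the relative loss is
optimal within a factor of six for all $m-n+2\le K\le m-1$.
\item \textbf{Any number of tasks.} For every $K$, some orthogonal step gives
every task at least $\mu-\sqrt{32\ln K}\,\max_i\pn{G_i}$, and the order
$\sqrt{\log K}$ is optimal (Theorem~\ref{thm:additive}). For sign steps the
analogous loss can be of order $\sqrt K$.
\item \textbf{Monotone convergence with orthogonal steps.} For $K\le m-2$, smooth
lower-bounded losses and exact gradients, Algorithm~\ref{alg:main} reaches
approximate Pareto stationarity while decreasing all losses at each parameter
update (Theorem~\ref{thm:alg}).
\end{itemize}

\section{Related work}

\paragraph{Multi-objective methods and optimizer geometry.}
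\citet{hu2026} derive convergence of many Euclidean aggregation rules from the
fact that their directions conflict with no task. \citet{madam2026} study the
interaction of multi-objective solvers with Adam. \citet{pethick2025} view Muon
and sign descent as linear minimization oracles over norm balls.
\citet{chayti2026} combine such oracles with entropic weights and characterize
when an oracle output solves \eqref{eq:margin}. \citet{moon2026} recover the
steepest common descent direction from the polar factor under the assumption
that the optimal blend has full rank, which \eqref{eq:example} violates.

\paragraph{Linear images of orthogonal matrices.}
Two-dimensional linear images of the rotation group in dimension $n\ge3$ are
convex, while three-dimensional ones need not be; see \citet{ramachandran2023}.
\citet{lau2016} prove that $K$-dimensional images are star-shaped about the
origin once $n\ge2^{K-1}$, for $K\ge3$. Theorem~\ref{thm:homothet} gives a
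quantitative substitute for convexity that needs a dimension only linear in $K$.

\paragraph{The closest result.}
\citet{song2024} study linear programs over matrices with orthonormal columns.
In our notation, they show that the convex relaxation is exact for
$K\le m-n+1$, improving on what follows from the rank bounds of
\citet{barvinok1995} and \citet{pataki1998}. Under a constraint qualification,
they also show that second-order critical points are optimal for $K\le m-n$.
Both statements rely on the $m-n$ spare rows, and neither covers two tasks on a
square layer. We treat the remaining range of $K$, where the relaxation is not
exact. Like them, we count second-order directions, a method also used for
low-rank semidefinite programs \citep{boumal2016}. The idea that local maxima can
be provably near-optimal without being optimal appears in \citet{mei2017}. The
additional ingredient here is Lemma~\ref{lem:count}, a quantitative relative of
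the Manickam--Mikl\'os--Singhi problem for pairs \citep{manickam1988}.

\section{Setup}\label{sec:setup}

\paragraph{Orthogonal steps.} Throughout, $K\ge2$, $m\ge n$ (transpose if
necessary), $p:=m-n$, and $\ip AB:=\tr(A^\top B)$. An \emph{orthogonal step} is
an element of $\St:=\{O\in\R^{m\times n}:O^\top O=I_n\}$, used in the update
$x\gets x-\gamma O$. The \emph{scores} of a matrix $X$ are
$\Phi(X):=(\ip{G_i}{X})_{i\le K}$, so a positive score is a first-order decrease.
We write $G(y):=\sum_iy_iG_i$ for any $y\in\R^K$.

\begin{definition}[Orthogonal margin, price, signed polar factor]
The \emph{margin} is $\mu$ in \eqref{eq:margin}; it is zero exactly at Pareto
stationary points. The \emph{orthogonal margin} and the \emph{price of
orthogonality} are
\[
\mu_\perp:=\max_{O\in\St}\ \min_i\ \ip{G_i}{O}\le\mu,\qquad
\pi(m,n,K):=\sup_{G_1,\dots,G_K:\ \mu>0}\Big(1-\frac{\mu_\perp}{\mu}\Big).
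\]
A \emph{signed polar factor} of $A$ is a matrix $\sum_{j\le n}\chi_ju_jv_j^\top$
with $\chi_j\in\{\pm1\}$, where $A=\sum_{j\le n}\sigma_ju_jv_j^\top$ is some
singular value decomposition with $\sigma_1\ge\dots\ge\sigma_n\ge0$. Direction
$j$ is \emph{reversed} if $\chi_j=-1$. A \emph{polar factor} has no reversed
direction. The \emph{compact} polar factor also omits the terms with
$\sigma_j=0$.
\end{definition}

The next result describes what is possible without reversals. Part (i) is
essentially due to \citet{song2024}; both parts are proved in
Appendix~\ref{app:prelim}.

\begin{proposition}[Capacity of polar factors]\label{prop:polar}
Let $n\ge2$.
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt]
\item[(i)] If $K\le p+1$, some polar factor $O$ of an optimal blend has
$\min_i\ip{G_i}{O}=\mu$.
\item[(ii)] If $K\ge p+2$, there is an instance with $\mu=1$ in which every polar
factor of every blend, compact or not, has a score of at most $-1$.
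\end{enumerate}
\end{proposition}

Sign steps cannot be repaired at all. The gradients $(4,-1,0,\dots,0)$ and
$(-4,3,0,\dots,0)$ have margin $1$ over the cube, but every vector in
$\{\pm1\}^d$ has a score of at most $-1$.

\paragraph{Assumptions.} The last two assumptions are used only in
Section~\ref{sec:alg}.
\begin{assumption}[Shape]\label{as:shape}
$2\le n\le m$ and $m\ge9$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
$\dn{\nabla f_i(x)-\nabla f_i(x')}\le L\pn{x-x'}$ for all $i,x,x'$, with $L>0$.
\end{assumption}
\begin{assumption}[Lower bound]\label{as:lb}
The numbers $f_i(x_0)-\inf f_i$ are finite. Their maximum is $\Delta$ and their
minimum is $\Delta_{\min}$.
\end{assumption}

\paragraph{The loss parameter.} Let $g(x):=x(x-1)/2+px$, and let $q$ be the
positive root of $g(q)=K-1$. For $x>0$, $g(x)\le K-1$ holds exactly when
$x\le q$. In particular $q\le\sqrt{2K}+\frac12$. For $K\le m-1$, define
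\begin{equation}\label{eq:delta}
\delta:=\max\Big\{\frac qn,\ \frac1{m-K+1}\Big\},\qquad \lambda:=1-2\delta .
\end{equation}
Under Assumption~\ref{as:shape},
\begin{equation}\label{eq:half}
g(n/2)-(m-2)=\tfrac18(n-2)(n+4p-8)\ \ge0,\quad\text{strictly if }n\ge3 .
\end{equation}
Hence $\lambda>0$ for $K\le m-2$, and $\lambda=0$ for $K=m-1$. If $m=n$ and
$K\le n/2$, then $\delta=q/n$ and $\sqrt K\le q\le2\sqrt K$.

\section{Conflict avoidance with signed polar factors}\label{sec:main}

The results rest on two lemmas, proved with their consequences in
Appendix~\ref{app:main}. For a symmetric matrix $S$ with eigenvalues
$s_1,\dots,s_m$, let
\[
N(S):=\#\{(j,k):\ j<k,\ s_j+s_k<0\}
\]
be its number of \emph{negative pairs}.

\begin{lemma}[Few negative pairs at a local maximum]\label{lem:local}
Let $h:\R^K\to\R$ be twice continuously differentiable, let $O$ be a local
maximizer of $h\circ\Phi$ on $\St$, and put $y:=\nabla h(\Phi(O))$. Then
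$S:=G(y)O^\top$ is symmetric and $N(S)\le K-1$.
\end{lemma}

Each negative pair gives a plane in which rotating $O$ improves the blend to
second order. Given $K$ such planes, some combination of the rotations changes
no score to first order, so $O$ could be improved.

\begin{lemma}[Few negative pairs force a large trace]\label{lem:count}
Let $S\in\R^{m\times m}$ be symmetric of rank at most $n$, with $N(S)\le K-1$.
Then $S$ has at most $q$ negative eigenvalues. If Assumption~\ref{as:shape} holds
and $K\le m-1$, then
\[
\tr S\ \ge\ \lambda\dn S .
\]
If in addition $K=m-1$, $S\ne0$ and $\tr S=0$, then the spectrum of $S$ is
$(a,-a,0,\dots,0)$ for some $a>0$.
\end{lemma}

\subsection{The optimal orthogonal step}

We apply the lemmas to the entropic soft minimum. Its gradient is a weight
vector:
\begin{equation}\label{eq:softmin}
h_\tau(z):=-\tau\ln\sum_ie^{-z_i/\tau},\qquad
w:=\nabla h_\tau(z)\in\simplex,\qquad w_i\propto e^{-z_i/\tau}.
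\end{equation}

\begin{theorem}[Form and quality of the optimal step]\label{thm:main}
For any $G_1,\dots,G_K$ there are $w\in\simplex$ and a signed polar factor $O$ of
$G(w)$ such that
\[
\min_i\ip{G_i}{O}=\ip{G(w)}{O}=\mu_\perp .
\]
At most $q$ directions are reversed, and none with index $j\le m-K$. If
Assumption~\ref{as:shape} holds and $K\le m-1$, then
\begin{equation}\label{eq:main}
\mu_\perp\ \ge\ (1-2\delta)\dn{G(w)}\ \ge\ (1-2\delta)\,\mu .
\end{equation}
\end{theorem}

Thus the step that is best for the worst task may move \emph{uphill} on the
blended loss in a few of its weakest directions. For example, with $40$ tasks on
a $1024\times1024$ layer, at most $9$ directions are reversed and more than
$98\%$ of the margin is kept. Because \eqref{eq:main} is multiplicative, it
remains informative near Pareto stationarity, where $\mu$ can be arbitrarily
small compared with the task gradients. The weights are also nearly optimal for
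\eqref{eq:margin}, since $\dn{G(w)}-\mu\le2\delta\dn{G(w)}$.

\begin{corollary}[Several layers]\label{cor:layers}
Consider the norm $\max_\ell\pn{x_\ell}/\rho_\ell$ with radii $\rho_\ell>0$. Suppose
every layer satisfies Assumption~\ref{as:shape} and $K\le m_\ell-1$. Then there
are one weight vector $w$ and signed polar factors $O_\ell$ of the blocks of
$G(w)$ such that the step $(\rho_\ell O_\ell)_\ell$ gives every task at least
$1-2\max_\ell\delta_\ell$ times the margin in this norm.
\end{corollary}

The max-min criterion is not essential. Any balance between the tasks can be
reproduced exactly.

\begin{theorem}[Matching a prescribed update]\label{thm:homothet}
Let Assumption~\ref{as:shape} hold and $K\le m-1$. For every $X$ with
$\pn X\le1$ there is $O\in\St$ with
\[
\ip{G_i}{O}=(1-2\delta)\ip{G_i}{X}\qquad\text{for all }i .
\]
\end{theorem}

\subsection{Capacity and price}

\begin{theorem}[Task capacity of a layer]\label{thm:capacity}
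Let Assumption~\ref{as:shape} hold.
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt]
\item[(i)] \textbf{Capacity.} Every $K$-task instance with $\mu>0$ has
$\mu_\perp>0$ if and only if $K\le m-1$.
\item[(ii)] \textbf{Price.} For $K\le p+1$, $\pi(m,n,K)=0$. For
$p+2\le K\le m-1$,
\[
\delta/3\ \le\ \pi(m,n,K)\ \le\ 2\delta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:capacity}. The case $K=m-1$ needs a separate
argument, because \eqref{eq:main} then gives only $\mu_\perp\ge0$. Any gradients
occur at $x=0$ for the losses $f_i(x)=\ip{G_i}{x}+\frac12\|x\|_F^2$. So for
$K\ge m$ there are strongly convex quadratics and a point that is not Pareto
stationary from which every orthogonal step, of any positive length, increases
some loss.

\subsection{Beyond the capacity}

\begin{theorem}[Any number of tasks]\label{thm:additive}
Let $m\ge n\ge1$ and $B:=\max_i\pn{G_i}>0$. Put $\tau:=B\sqrt{8/\ln K}$. Every local
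maximizer $O$ of $h_\tau\circ\Phi$ on $\St$ satisfies
\[
\min_i\ip{G_i}{O}\ \ge\ \mu-B\sqrt{32\ln K}.
\]
Conversely, let $K\ge5$, $r:=\lfloor\sqrt{\log_5K}\rfloor$ and $m=n\ge r$. Then
there is an instance with $B=1$ and $\mu_\perp\le\mu-r/2$.
\end{theorem}

The margin is a nuclear norm, whereas the loss involves only spectral norms. The
bound is therefore most useful for gradients of high effective rank. Compare
sign steps: if the gradients are the rows of a Hadamard matrix and their
negatives, all entries have modulus one and the margin is zero, yet every sign
vector has a score of at most $-\sqrt{K/2}$. This is the classical discrepancy
example \citep{spencer1985}.

\section{A monotone single-loop method}\label{sec:alg}

Lemma~\ref{lem:local} holds at local maxima, so the guarantee \eqref{eq:main} can
be approached by local search. Write $\Psi(O):=h_\tau(\Phi(O))$.

\begin{lemma}[Improving rotation]\label{lem:rotate}
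Let Assumption~\ref{as:shape} hold, $K\le m-1$, $\max_i\dn{G_i}\le M$ and
$0<\tau\le M$. Let $O\in\St$ and $w:=\nabla h_\tau(\Phi(O))$, and suppose that
\begin{equation}\label{eq:bad}
\min_i\ip{G_i}{O}<\lambda\dn{G(w)}-5K\tau .
\end{equation}
Then one can compute $O'\in\St$ with $\Psi(O')\ge\Psi(O)+\tau^3/(64M^2)$. Apart
from matrix products, this takes at most one polar decomposition, one symmetric
eigendecomposition, one matrix exponential, and one solution of $K-1$ homogeneous
linear equations (a nonzero solution, or a vertex solution in a cube).
\end{lemma}

\begin{algorithm}[t]
\caption{Orthogonal MGDA with entropic weights}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0$; accuracy $\epsilon>0$; $L$; $M=\sqrt{2L\Delta}$; $\lambda$ from \eqref{eq:delta}
\State $\tau\gets\lambda\epsilon/(10K)$;\quad $\gamma\gets\lambda\epsilon/(2L)$;\quad
$x\gets x_0$;\quad $G_i\gets\nabla f_i(x)$;\quad choose any $O\in\St$
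\Loop
\State $w_i\gets e^{-\ip{G_i}{O}/\tau}\big/\sum_je^{-\ip{G_j}{O}/\tau}$ for all $i$
\If{$\dn{G(w)}\le\epsilon$} \Return $(x,w)$
\ElsIf{$\min_i\ip{G_i}{O}\ge\lambda\epsilon/2$}
\State $x\gets x-\gamma O$;\quad $G_i\gets\nabla f_i(x)$ for all $i$ \Comment{parameter step}
\Else
\State $O\gets O'$ from Lemma~\ref{lem:rotate} \Comment{rotation; no new gradients}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Monotone convergence]\label{thm:alg}
Under Assumptions~\ref{as:shape}--\ref{as:lb} and for $K\le m-2$,
Algorithm~\ref{alg:main} returns $(x,w)$ with
$\dn{\sum_iw_i\nabla f_i(x)}\le\epsilon$. Each parameter step is orthogonal and
decreases every loss by at least $(\lambda\epsilon)^2/(8L)$. The method makes at
most
\[
\frac{8L\Delta_{\min}}{\lambda^2\epsilon^2}\quad\text{parameter steps and}\quad
O\Big(\frac{K^3(L\Delta)^2}{\lambda^4\epsilon^4}\Big)\quad\text{rotations,}
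\]
where the implied constant is absolute.
\end{theorem}

Both proofs are in Appendix~\ref{app:alg}. The dimensions enter these counts only
through $\lambda$. For comparison, \citet{chayti2026} use
$O(L\Delta\log^2K/\epsilon^2)$ Jacobian evaluations and do not guarantee that a
step decreases each loss. Their method needs fewer matrix operations, and it
applies to every norm and every $K$.

\section{Conclusion}

Orthogonality and conflict avoidance are compatible far beyond the range in which
polar factors of blends achieve both. Under Assumption~\ref{as:shape}, allowing a
few reversed singular directions raises the number of tasks that a layer can
always serve from $m-n+1$ to $m-1$, and no orthogonal update can always serve
more.

The results have limits. They concern exactly orthogonal steps; if singular
values below one are allowed, convex programming attains $\mu$. The price is
determined only within a factor of six, and at $K=m-1$ we prove $\mu_\perp>0$
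without a uniform bound on $\mu_\perp/\mu$. The algorithm assumes exact gradients
and exact linear algebra. We do not claim that its rotation count is optimal or
practical, and we report no experiments.

\appendix

\section{Preliminaries for the proofs}\label{app:prelim}

We use three standard facts.
\begin{enumerate}[leftmargin=2.4em,itemsep=1pt]
\item[(F1)] With $w$ as in \eqref{eq:softmin},
$h_\tau(z)=\ip wz+\tau\sum_iw_i\ln w_i$. Hence
$\ip wz-\tau\ln K\le h_\tau(z)\le\min_iz_i\le\ip wz$.
\item[(F2)] By Hoeffding's lemma,
$h_\tau(z+z')\ge h_\tau(z)+\ip w{z'}-\|z'\|_\infty^2/(2\tau)$. Also, $h_\tau$ is
monotone and $h_\tau(z+c\mathbf 1)=h_\tau(z)+c$.
\item[(F3)] The vertices $c_1,\dots,c_{d+1}$ of a regular simplex inscribed in the
unit sphere of $\R^d$ sum to zero. The inradius is $1/d$, so
$\min_i\ip{c_i}{z}\le-\|z\|_2/d$ for all $z$.
\end{enumerate}
An instance with fewer than $K$ tasks is extended to $K$ tasks by repeating one.

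\begin{lemma}[Rotating a step]\label{lem:calc}
Let $A\in\R^{m\times n}$, $O\in\St$ and $S:=AO^\top$. Then $A=SO$,
$\tr S=\ip AO$, and $S$ has the same range and nonzero singular values as $A$. For
skew-symmetric $\Omega\in\R^{m\times m}$,
\begin{equation}\label{eq:curve}
\ip{A}{e^{t\Omega}O}=\ip{S}{e^{t\Omega}} .
\end{equation}
If $S$ is symmetric, then $O$ is a signed polar factor of $A$ whose reversed
directions correspond to the negative eigenvalues of $S$.
\end{lemma}

\begin{proof}
All claims but the last follow from $O^\top O=I$ and cyclicity of the trace. If
$S$ is symmetric, then $S=OA^\top$, so $\range S\subseteq\range O$. Write
$S=\sum_{j\le n}s_ju_ju_j^\top$ in an orthonormal basis of $\range O$, and put
$v_j:=O^\top u_j$. Then $O=\sum_ju_jv_j^\top$ and $A=\sum_js_ju_jv_j^\top$.
Replacing $u_j$ by $-u_j$ wherever $s_j<0$, and sorting, gives a singular value
decomposition of $A$.
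\end{proof}

For any symmetric $S$, with $\Omega$ written in an orthonormal eigenbasis
$u_1,\dots,u_m$ of $S$,
\begin{equation}\label{eq:hess}
\ip{S}{\Omega^2}=-\sum_js_j\sum_k\Omega_{jk}^2=-\sum_{j<k}(s_j+s_k)\,\Omega_{jk}^2 .
\end{equation}
We write $J_{jk}:=u_ju_k^\top-u_ku_j^\top$. By \eqref{eq:hess}, the form
$\ip S{\Omega^2}$ is positive definite on the span of the $J_{jk}$ over negative
pairs, which has dimension $N(S)$.

\begin{proof}[Proof of Proposition~\ref{prop:polar}]
(i) Let $X^\star$ attain $\mu$. Let $X=\sum_j\sigma_ju_jv_j^\top$ be an extreme
point of the compact convex set $\{\pn X\le1,\ \Phi(X)=\Phi(X^\star)\}$, and
suppose $\sigma_n<1$. The matrices $E=zv_n^\top$ with $z\perp u_1,\dots,u_{n-1}$
form a space of dimension $p+1\ge K$, and $\pn{X\pm tE}\le1$ for small $t$. Some
nonzero $E$ in this space has $\Phi(E)=c\mathbf 1$ for some $c$. The case $c\ne0$
contradicts optimality, and $c=0$ contradicts extremality. Hence $X\in\St$. For an
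optimal $w$ we have $\ip{G(w)}{X}\ge\mu=\dn{G(w)}$. So the trace of $G(w)X^\top$
equals its nuclear norm, which makes it symmetric positive semidefinite. By
Lemma~\ref{lem:calc}, $X$ is a polar factor of $G(w)$.

(ii) Take $c_1,\dots,c_{p+2}\in\R^{p+1}$ from (F3), a vector $z_0$ of length
$\frac12$, and $\Lambda:=4(p+1)$. Let $G_i$ be block diagonal, with blocks
\[
\frac{1-\Lambda\ip{c_i}{z_0}}{n-1}\,I_{n-1}\qquad\text{and}\qquad
\Lambda c_i\in\R^{(p+1)\times1}.
\]
For $\pn X\le1$, let $y\in[-1,1]$ be the normalized trace of its first diagonal
block and $z$ its second diagonal block. Then
$\ip{G_i}{X}=y+\Lambda\ip{c_i}{z-yz_0}$. These scores average to $y$, and all equal
$1$ at $X=\diag(I,z_0)$, so $\mu=1$.

Now let $X$ be a polar factor of $G(w)$, compact or not. It maximizes
$\ip{G(w)}{\cdot}$ over the unit ball, and hence maximizes the contribution of each
block. If $\sum_iw_ic_i\ne0$, this forces $\|z\|_2=1$. Otherwise the first block
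of $G(w)$ is $I/(n-1)$, so $X=\diag(I,z)$ with $\|z\|_2\in\{0,1\}$. In all cases
$\|z-yz_0\|_2\ge\frac12$. By (F3), some score is at most
$1-\Lambda/(2(p+1))=-1$. For $p=0$ this instance is \eqref{eq:example}.
\end{proof}

\section{Proofs for signed polar factors}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For every skew-symmetric $\Omega$, the function
$t\mapsto h(\Phi(e^{t\Omega}O))$ has a local maximum at $0$. By \eqref{eq:curve},
its first derivative there is $\ip S\Omega=\ip y{\Phi(\Omega O)}$. This vanishes
for all $\Omega$, so $S$ is symmetric. The second derivative gives
\begin{equation}\label{eq:second}
\ip{S}{\Omega^2}+\Phi(\Omega O)^\top\,\nabla^2h(\Phi(O))\,\Phi(\Omega O)\le0 .
\end{equation}
If $y=0$, then $S=0$ and $N(S)=0$. Otherwise $\Omega\mapsto\Phi(\Omega O)$ takes
values in $y^\perp$, which has dimension $K-1$. If $N(S)\ge K$, some nonzero
$\Omega$ in the span of the $J_{jk}$ over negative pairs has $\Phi(\Omega O)=0$.
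For this $\Omega$, \eqref{eq:hess} contradicts \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We prove a version with a tolerance $\tau\ge0$, which is needed in
Appendix~\ref{app:alg}. Assume that at most $K-1$ pairs have $s_j+s_k<-\tau$. For
$t\ge0$ let
\[
b=b(t):=\#\{j:s_j<-t-\tau\},\qquad c=c(t):=\#\{j:s_j>t\},
\]
and suppose $b\ge1$. An eigenvalue counted by $b$, added to any other eigenvalue
not counted by $c$, gives a sum below $-\tau$. Therefore
\begin{equation}\label{eq:pairs}
\tfrac12b(b-1)+b(m-b-c)\le K-1 .
\end{equation}
The rank bound gives $m-b-c\ge p$. Hence $g(b)\le K-1$, that is, $b\le q$. At
$t=\tau=0$ this is the first claim.

Now let $K\le m-1$. Dividing \eqref{eq:pairs} by $b^2$ gives
\[
\frac cb\ \ge\ \varphi(b):=\frac{m-\frac12}{b}-\frac12-\frac{K-1}{b^2}.
\]
We have $\varphi(1)=m-K$, and $g(q)=K-1$ gives $\varphi(q)=n/q-1$. Both values are
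at least $1/\delta-1$. Since $\varphi$ is concave as a function of $1/b$, the same
bound holds on $[1,q]$. Thus $(1-\delta)b(t)\le\delta c(t)$, which is also true
when $b(t)=0$. Integrating over $t\ge0$,
\begin{equation}\label{eq:mass}
(1-\delta)\sum_j(-s_j-\tau)_+\ \le\ \delta\sum_j(s_j)_+ .
\end{equation}
With $P_\pm:=\sum_j(\pm s_j)_+$ we have the identity
\begin{equation}\label{eq:trace}
\tr S-\lambda\dn S=2\delta P_+-2(1-\delta)P_- .
\end{equation}
This is nonnegative by \eqref{eq:mass} at $\tau=0$, which is the second claim.

Finally, let $K=m-1$ and $\tau=0$, so that $c(t)\ge b(t)$ for all $t$. If
$\tr S=\int_0^\infty(c-b)\,dt=0$, then $b(t)=c(t)$ for all small $t>0$. Suppose
this common value is at least $2$. Then $n\ge4$, so $q<n/2$ by \eqref{eq:half},
and $\varphi(q)>1=\varphi(1)$. Concavity gives $c/b\ge\varphi(b)>1$, a
contradiction. So a nonzero $S$ has one positive and one negative eigenvalue, and
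they sum to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $O_\tau$ maximize $h_\tau\circ\Phi$ on the compact set $\St$, with weights
$w_\tau$. Along a sequence $\tau\downarrow0$ these converge to some $(O,w)$. By
(F1), $O$ attains $\mu_\perp$ and $\ip{G(w)}O=\min_i\ip{G_i}O$.

By Lemma~\ref{lem:local}, each $G(w_\tau)O_\tau^\top$ is symmetric with at most
$K-1$ negative pairs. Sorted eigenvalues are continuous, and negative pairs are
defined by strict inequalities, so the same holds for $S:=G(w)O^\top$.
Lemmas~\ref{lem:calc} and~\ref{lem:count} show that $O$ is a signed polar factor
of $G(w)$ with at most $q$ reversals. If $-a<0$ is the least eigenvalue of $S$,
at most $K-1$ other eigenvalues are smaller than $a$. So at least $m-K$
eigenvalues are at least $a$, and these unreversed directions can be listed first.

For \eqref{eq:main}, Lemma~\ref{lem:count} gives
$\mu_\perp=\tr S\ge\lambda\dn S=\lambda\dn{G(w)}$. It remains to note that
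$\lambda\ge0$ and $\dn{G(w)}\ge\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:layers}]
Let $\Phi_\ell$ and $G_\ell(w)$ refer to layer $\ell$. Maximize
$h_\tau(\sum_\ell\rho_\ell\Phi_\ell(O_\ell))$ jointly over the layers. With the
other layers fixed, Lemma~\ref{lem:local} applies to layer $\ell$ with
$y=\rho_\ell w_\tau$. Passing to a limit as above, the least score equals
\[
\sum_\ell\rho_\ell\ip{G_\ell(w)}{O_\ell}\ \ge\
(1-2\max_\ell\delta_\ell)\sum_\ell\rho_\ell\dn{G_\ell(w)} .
\]
The last sum is the dual norm of the blend, so it is at least the margin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homothet}]
Let $O$ maximize $h\circ\Phi$ for $h(z):=-\frac12\|z-\lambda\Phi(X)\|_2^2$. Then
$y=\lambda\Phi(X)-\Phi(O)$. By Lemmas~\ref{lem:local} and~\ref{lem:count},
\[
\ip y{\Phi(O)}=\ip{G(y)}O\ge\lambda\dn{G(y)}\ge\lambda\ip{G(y)}X=\ip y{\lambda\Phi(X)} .
\]
Hence $\|y\|_2^2\le0$, so $y=0$.
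\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
\emph{Upper bound on the loss.} Let $w$ be the weights at $O$. The matrix
$S:=G(w)O^\top$ is symmetric by Lemma~\ref{lem:local}. Put
$Z_i:=G_iO^\top-OG_i^\top$, so that $\pn{Z_i}\le2B$ and
$\ip{G_i}{J_{jk}O}=u_j^\top Z_iu_k$. Since
$\nabla^2h_\tau=-(\diag w-ww^\top)/\tau$, inequality \eqref{eq:second} with
$\Omega=J_{jk}$ gives
\[
-(s_j+s_k)\le\frac1\tau\sum_iw_i\,(u_j^\top Z_iu_k)^2\qquad(j\ne k).
\]
Suppose $S$ has at least two negative eigenvalues. Fix one, $s_j$, and sum over
the other negative $s_k$. The left side sums to at least $P_-=\sum_k(-s_k)_+$. The
right side sums to at most $\tau^{-1}\sum_iw_i\|Z_iu_j\|_2^2\le4B^2/\tau$. If $S$
has at most one negative eigenvalue, then $P_-\le B\le4B^2/\tau$ directly, because
$\tau\le4B$. In both cases (F1) gives
\[
\min_i\ip{G_i}O\ \ge\ \dn{G(w)}-2P_--\tau\ln K\ \ge\ \mu-\frac{8B^2}{\tau}-\tau\ln K
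\ =\ \mu-B\sqrt{32\ln K}.
\]

\emph{Lower bound.} By the volume bound, the $r\times r$ orthogonal matrices have
a $\frac12$-net $\{Q_i\}$ in spectral norm with at most $5^{r^2}\le K$ elements.
Let $G_i:=\diag(I_{n-r},Q_i)$. The step $\diag(I_{n-r},0)$ shows $\mu\ge n-r$.

Let an orthogonal $O$ have diagonal blocks $Y$ and $E$, of sizes $n-r$ and $r$.
Its rows and columns have unit length, so $\|Y\|_F^2=n-2r+\|E\|_F^2$. Since
$\pn E\le1$,
\[
\tr Y\le\tfrac12\big(n-r+\|Y\|_F^2\big)\le n-\tfrac32r+\tfrac12\dn E .
\]
Choose $Q_i$ within $\frac12$ of the negative of a polar factor of $E$. Then
$\ip{Q_i}E\le-\frac12\dn E$, so $\ip{G_i}O\le n-\frac32r\le\mu-r/2$.
\end{proof}

\section{Capacity and price: proof of Theorem~\ref{thm:capacity}}\label{app:capacity}

Proposition~\ref{prop:polar}(i) gives $\pi=0$ for $K\le p+1$.
Theorem~\ref{thm:main} gives $\pi\le2\delta$, and shows that $\mu>0$ implies
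$\mu_\perp>0$ for $K\le m-2$. It remains to prove the lower bounds and to treat
$K=m-1$.

\subsection{Hard instances}

Let $a,b\ge1$ be integers with $ab\le K-1$ and $1\le k:=m-a\le n-b$. Let $H$ have
$I_k$ as its bottom-right block and zeros elsewhere. Let $C_1,\dots,C_{ab+1}$ be
the simplex vertices of (F3) in the space of matrices supported on the top-left
$a\times b$ block. For $\Lambda>0$, put $G_i:=H+\Lambda C_i$. The step $H$ gives
every task $k$, and the average of the $G_i$ has nuclear norm $k$, so $\mu=k$. If
$E$ is the top-left block of $O\in\St$, then by (F3),
\begin{equation}\label{eq:hard}
\min_i\ip{G_i}O\le\ip HO-\Lambda\|E\|_F/(ab).
\end{equation}

\emph{Failure for $K\ge m$.} Take $a=\Lambda=m-1$ and $b=1$. The right side of
\eqref{eq:hard} is $O_{mn}-\sqrt{1-O_{m1}^2}$. This is at most zero, because the
rows of $O$ have length at most one. So $\mu=1$ and $\mu_\perp\le0$.

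\emph{The price for $p+2\le K\le m-1$.} Suppose $E=0$. Then the first $b$ columns
of $O$ are orthonormal and supported on the last $k$ rows. The last $k$ columns are
orthogonal to them, so the bottom-right block has rank at most $k-b$, and
$\ip HO\le k-b$. By \eqref{eq:hard} and compactness of $\St$,
$\limsup_{\Lambda\to\infty}\mu_\perp\le k-b$. Hence $\pi\ge b/k$.

The choice $(a,b)=(K-1,1)$ gives $\pi\ge1/(m-K+1)$. Next let $r\ge1$ be the largest
integer with $r(r+p)\le K-1$. Then $g(r)\le K-1$, so $r\le q\le n/2$. The choice
$(a,b)=(r+p,r)$ gives $\pi\ge r/(n-r)\ge r/n$. By maximality of $r$,
\[
K-1\le r^2+2r+(r+1)p\le\tfrac32r(3r-1)+3rp=g(3r),
\]
so $q\le3r$. Together the two choices give $\pi\ge\delta/3$.

\subsection{The boundary case \texorpdfstring{$K=m-1$}{K=m-1}}

Call a zero of a smooth map \emph{regular} if the differential there is onto. We
use the following result of Agrachev and Sarychev; see
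\citet[Lemmas~20.7 and~20.8]{agrachev2004}.

\begin{quote}
Let $F$ be a smooth map from a finite-dimensional manifold to $\R^k$, with
$F(o)=0$ and $dF(o)$ of rank $k-c$, where $c\ge1$. Suppose that for each nonzero
$y\perp\range dF(o)$, the Hessian of $\ip yF$ at $o$ is positive definite on some
$c$-dimensional subspace of $\ker dF(o)$. Then $F$ has a regular zero.
\end{quote}

\begin{lemma}[Regular zeros]\label{lem:regular}
Let $F(O):=(\ip{A_i}O)_{i\le k}$ have no regular zero on $\St$. Then for every
zero $O$ of $F$ there is $y\ne0$ such that $S:=\sum_iy_iA_iO^\top$ is symmetric,
$\tr S=0$, and $N(S)\le k-1$.
\end{lemma}

\begin{proof}
Let $dF(O)$ have rank $k-c$, so $c\ge1$. If $y\perp\range dF(O)$, then $S$ is
symmetric by \eqref{eq:curve}, and $\tr S=\ip y{F(O)}=0$. The Hessian of $\ip yF$
takes the value $\ip S{\Omega^2}$ on the tangent vector $\Omega O$. By
\eqref{eq:hess}, this is positive for all nonzero $\Omega$ in a space of dimension
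$N(S)$. In particular, $\Omega\mapsto\Omega O$ is injective on that space. Its
image meets $\ker dF(O)$ in dimension at least $N(S)-(k-c)$. If $N(S)\ge k$ held
for all such $y\ne0$, the cited result would give a regular zero.
\end{proof}

Let $K=m-1$ and $\mu>0$. Suppose for a contradiction that no $O\in\St$ has all
scores positive. Write $\mathcal G$ for the span of the $G_i$, and
$D:=\dim\St=mn-n(n+1)/2$.

\emph{Step 1: the $G_i$ are linearly independent.} Otherwise $\mathcal G$ is
spanned by $m-2$ matrices. Apply Theorem~\ref{thm:homothet} to these matrices and
to a maximizer $X$ of \eqref{eq:margin}. Since $\lambda>0$ for $m-2$ tasks, the
resulting $O$ has all scores positive.

\emph{Step 2: a large set of steps with zero scores.} Let $\mathcal Z\subseteq\St$
be the zero set of $F(O):=(\ip{G_i-G_K}O)_{i\le m-2}$. It is nonempty by
Theorem~\ref{thm:homothet} with $X=0$. If $F$ had no regular zero,
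Lemma~\ref{lem:regular} would give a traceless symmetric $S$ with $N(S)\le m-3$,
nonzero by Step~1. This contradicts Lemma~\ref{lem:count} for $m-2$ tasks. So $F$
has a regular zero, and
\[
\dim\mathcal Z\ge D-(m-2).
\]
On $\mathcal Z$ all scores are equal. Since $\mathcal Z=-\mathcal Z$, our
assumption forces them to be zero.

\emph{Step 3: each such step has a multiplier of rank two.} The image $\Phi(\St)$
misses the open positive orthant, so $\Phi$ has no regular zero. By
Lemma~\ref{lem:regular}, for each $O\in\mathcal Z$ there is a nonzero
$A\in\mathcal G$ such that $AO^\top$ is symmetric and traceless, with at most $m-2$
negative pairs. By the last part of Lemma~\ref{lem:count}, we may scale $A$ to lie
in
\[
\mathcal P:=\{A\in\mathcal G:\ A\text{ has singular values }1,1,0,\dots,0\}.
\]

\emph{Step 4: counting dimensions.} Consider the set of pairs
$(A,O)\in\mathcal P\times\mathcal Z$ for which $S=AO^\top$ is symmetric and
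traceless. It is semialgebraic, so the usual rules for dimensions of images and
fibers apply \citep{bochnak1998}. By Step~3 it projects onto $\mathcal Z$.

Fix $A$. Then $S$ is a reflection of the plane $\range A$ and vanishes on its
orthogonal complement, which leaves one parameter. For
$u\in\range A\subseteq\range O$ we have $O(A^\top Su)=S^2u=u$. Thus $S$ determines
$O$ on the row space of $A$. What remains of $O$ is an isometry from $\ker A$ into
$(\range A)^\perp$, and these form a manifold of dimension $D-(2m-3)$. So each
fiber over $\mathcal P$ has dimension at most $D-2(m-2)$. Comparing with Step~2
gives $\dim\mathcal P\ge m-2$.

\emph{Step 5: the contradiction.} The set $\mathcal P$ lies on a sphere in
$\mathcal G$, and $\dim\mathcal G=m-1$. So the cone over $\mathcal P$ has nonempty
interior in $\mathcal G$. The polynomial identity $2AA^\top A=\|A\|_F^2A$ holds on
this cone, and hence on all of $\mathcal G$. It says that every nonzero
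$A\in\mathcal G$ has exactly two nonzero singular values, and that they are equal.

By Step~1 there is $A\in\mathcal G$ with $\ip{G_i}A=1$ for all $i$. The matrices
$A+tG_i$ have rank at most two. In singular bases of $A$, the Schur complement of
their leading $2\times2$ block therefore vanishes for small $t$. Its term of order
$t$ is the block of $G_i$ from $\ker A$ to $(\range A)^\perp$, so this block is
zero. Let $W$ be any isometry from $\ker A$ into $(\range A)^\perp$, extended by
zero, and put $O:=A/\pn A+W\in\St$. Then $\ip{G_i}O=1/\pn A>0$ for every $i$,
contrary to our assumption. \qed

\section{Proofs for the algorithm}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:rotate}]
Put $S:=G(w)O^\top$ and $Z:=(S-S^\top)/2$. We take $O'=e^{t\Omega}O$ for a
skew-symmetric $\Omega$ with $\pn\Omega\le1$. Such an $\Omega$ is normal with
imaginary spectrum. So the Taylor remainder of $e^{t\Omega}$ that starts at order
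$j$ has spectral norm at most $t^j/j!$.

\emph{Case 1: $\dn Z>\tau/4$.} Let $\Omega$ be the compact polar factor of $Z$. It
is skew-symmetric, and $\ip S\Omega=\dn Z$. Each score changes by at most $Mt$. By
\eqref{eq:curve}, (F2) and $\tau\le M$,
\[
\Psi(O')-\Psi(O)\ \ge\ \frac{t\tau}4-\frac{Mt^2}2-\frac{M^2t^2}{2\tau}
\ \ge\ \frac{t\tau}4-\frac{M^2t^2}{\tau}.
\]
At $t=\tau^2/(8M^2)$ this equals $\tau^3/(64M^2)$.

\emph{Case 2: $\dn Z\le\tau/4$.} Let $\Pi:=OO^\top$ and $H:=\Pi(S+S^\top)\Pi/2$.
Then $H$ is symmetric of rank at most $n$. Since $S\Pi=S$, we have
$\tr H=\ip{G(w)}O$ and $S-H=(2I-\Pi)Z\Pi$. Thus $\dn{S-H}\le\tau/2$. We claim that
there is a skew-symmetric $\Omega$ with
\begin{equation}\label{eq:omega}
\pn\Omega\le1,\qquad \ip{G_1}{\Omega O}=\dots=\ip{G_K}{\Omega O},\qquad
\ip H{\Omega^2}\ge\tau .
\end{equation}
The middle condition consists of $K-1$ homogeneous linear equations. Let
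$s_1\le\dots\le s_m$ be the eigenvalues of $H$, of which $\nu$ are negative. There
are three possibilities.

\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item[(a)] At least $K$ pairs have $s_j+s_k<-\tau$. Take a nonzero solution of the
equations in the span of $K$ corresponding $J_{jk}$, scaled so that
$\pn\Omega=1$. Nonzero singular values of a skew-symmetric matrix come in pairs,
so $\sum_{j<k}\Omega_{jk}^2\ge1$. Now \eqref{eq:hess} gives \eqref{eq:omega}.
\item[(b)] $\sum_{j=2K}^{\nu}|s_j|>\tau$. Take
$\Omega=\sum_{l\le\nu/2}\omega_lJ_{2l-1,2l}$, where $\omega$ is a vertex of the
polytope cut from the cube $[-1,1]^{\lfloor\nu/2\rfloor}$ by the equations. The
planes are mutually orthogonal, so $\pn\Omega\le1$. All but at most $K-1$
coordinates of $\omega$ are $\pm1$. Hence
$\ip H{\Omega^2}\ge\sum_{j=2K-1}^{\nu-1}|s_j|\ge\sum_{j=2K}^{\nu}|s_j|>\tau$.
\item[(c)] Neither holds. As (b) fails,
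$\sum_j(-s_j)_+\le\sum_j(-s_j-\tau)_++2K\tau$. As (a) fails, \eqref{eq:mass}
applies to $H$. So \eqref{eq:trace} gives $\tr H\ge\lambda\dn H-4K\tau$. By (F1),
\[
\min_i\ip{G_i}O\ \ge\ \lambda\dn{G(w)}-\big(\tfrac12+4K+\ln K\big)\tau
\ \ge\ \lambda\dn{G(w)}-5K\tau ,
\]
which contradicts \eqref{eq:bad}.
\end{enumerate}

This proves the claim. Replace $\Omega$ by $-\Omega$ if necessary, so that the
common first-order change of the scores is nonnegative. The remaining change of
each score is at most $Mt^2/2$ in modulus. Also
$\ip S{\Omega^2}\ge\tau-\dn{S-H}\ge\tau/2$. By (F2),
\[
\Psi(O')-\Psi(O)\ \ge\ \frac{\tau t^2}4-\frac{Mt^3}6-\frac{M^2t^4}{8\tau}.
\]
At $t=\tau/(2M)$ this equals $13\tau^3/(384M^2)$, which exceeds $\tau^3/(64M^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Assumption~\ref{as:smooth} and $\pn O=1$, a parameter step satisfies
\[
f_i(x-\gamma O)\le f_i(x)-\frac{\gamma\lambda\epsilon}2+\frac{L\gamma^2}2
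=f_i(x)-\frac{(\lambda\epsilon)^2}{8L}\qquad\text{for every }i .
\]
So the number $T$ of parameter steps is at most
$8L\Delta_{\min}/(\lambda\epsilon)^2$.

Smoothness also gives the standard bound
$\dn{\nabla f_i(x)}^2\le2L(f_i(x)-\inf f_i)$. No loss increases, so
$\dn{G_i}\le M$ throughout. If $\epsilon\ge M$, the method returns at once.
Otherwise $\tau\le M$. Whenever a rotation is requested,
\[
\min_i\ip{G_i}O<\lambda\epsilon/2=\lambda\epsilon-5K\tau<\lambda\dn{G(w)}-5K\tau ,
\]
so Lemma~\ref{lem:rotate} applies and $\Psi$ increases by at least
$\tau^3/(64M^2)$.

A parameter step changes each score, and therefore $\Psi$, by at most
$L\gamma=\lambda\epsilon/2$. The scores lie in $[-M,M]$, so $\Psi$ stays in an
interval of length $2M$. The number of rotations is thus at most
\[
\frac{64M^2}{\tau^3}\Big(2M+\frac{T\lambda\epsilon}2\Big)
\le\frac{64000\,K^3M^2}{(\lambda\epsilon)^3}\cdot\frac{4M^2}{\lambda\epsilon}
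=O\Big(\frac{K^3(L\Delta)^2}{\lambda^4\epsilon^4}\Big).
\]
Hence the loop ends, and it can end only by returning a pair with
$\dn{G(w)}\le\epsilon$.
\end{proof}

\end{document}
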